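\documentclass[journal]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{bm}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An Elementary Proof of the Poly-Quadratic Detectability Test for Polytopic LPV Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This technical note gives a short proof of the detectability test of Meijer, Dolk and Heemels for discrete-time linear parameter-varying (LPV) systems with constant input and output matrices. The test consists of linear matrix inequalities (LMIs) that are sufficient for poly-quadratic detectability of polytopic systems, with an explicit observer gain, and necessary for strictly polytopic ones. We prove this entire statement by expanding one square, averaging, and completing another square. No Schur complements, slack variables, projection lemma or Finsler's lemma are needed. After transposition, the same two computations yield the companion stabilizability test. For systems that are not strictly polytopic, the necessity part of that test has to allow indefinite vertex Lyapunov matrices, as we show by an example.
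\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{yapunov} functions make it possible to decide whether an observer or a controller exists before designing one. The classical instance is the linear time-invariant (LTI) system $x_{k+1}=Ax_k+Bu_k$, $y_k=Cx_k$. Its detectability and stabilizability are equivalent, respectively, to the feasibility of
\begin{align}
    \bar{P}-A^\top\bar{P}A+C^\top C&\succ 0,\quad \bar{P}\succ 0,\label{eq:lti-det}\\
    \bar{S}-A\bar{S}A^\top+BB^\top&\succ 0,\quad \bar{S}\succ 0,\label{eq:lti-stab}
\end{align}
see, e.g.,~\cite{Hespanha2018}. In both LMIs, the Lyapunov matrix is the only unknown.

For polytopic LPV systems, it is common to work with the poly-quadratic Lyapunov functions (poly-QLFs) of~\cite{Daafouz2001}. Observer synthesis conditions based on them, in which gains and slack variables are additional unknowns, are given in~\cite{Heemels2010}, and their necessity is treated in~\cite{Pandey2018}. Meijer, Dolk and Heemels~\cite[Theorem 1]{Meijer2023a} removed these additional unknowns and obtained the LPV counterpart of~\eqref{eq:lti-det}. For strictly polytopic systems, their test is exact even if the observer gain may depend on the whole parameter sequence. They also gave a parameter-dependent counterpart of~\eqref{eq:lti-stab} in~\cite[Theorem 2]{Meijer2023a}.

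The only proof of the detectability test that we know of is the original one; the follow-up~\cite{Meijer2023b} quotes the result from there. For sufficiency, that proof inverts the Lyapunov matrices, takes three Schur complements and appeals to a stability lemma, which in turn rests on the slack-variable criterion of~\cite{Daafouz2001}. For necessity, it passes to a block inequality of twice the state dimension, eliminates the gain with the projection lemma~\cite{Iwasaki1995}, obtains a constant multiplier from a parameter-dependent Finsler's lemma~\cite{Ishihara2017} and then returns to the original dimension.

In this note, we show that none of these tools is needed. Firstly, we prove the full detectability theorem, with the same gain and the same poly-QLF, directly from the definitions (Theorem~\ref{thm:det} below). Secondly, we reuse the two computations in that proof to obtain the stabilizability test (Theorem~\ref{thm:stab} below). This recovers~\cite[Theorem 2]{Meijer2023a} for strictly polytopic systems, and its sufficiency part for all polytopic systems. The remaining part of that theorem needs a small correction, see Remark~\ref{rem:correction}. The further controller design conditions of~\cite{Meijer2023a} are not considered here.

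The tests and the gains are due to~\cite{Meijer2023a}, whose proof also contains the factorization of the error dynamics and the final rescaling that we use. Our other ingredients are familiar as well. The square that we expand is a linear instance of the firm nonexpansiveness of proximal maps~\cite{Rockafellar1976}, which have been used for observer design in, e.g.,~\cite{Bako2024}. The square that we complete is a discrete-time version of the standard derivation of a dissipation inequality from an observer gain, see~\cite[Section 2.5]{Krichman2001}. The passage from the vertices to the whole polytope by convexity is also well known, cf.~\cite{Daafouz2001,Mason2012}. Our contribution is the observation that these three elementary steps form a complete proof.

Section~\ref{sec:prelim} fixes the setting. Detectability is treated in Section~\ref{sec:det} and stabilizability in Section~\ref{sec:stab}. Section~\ref{sec:examples} contains two examples on the role of strict polytopicity, and Section~\ref{sec:conclusions} concludes. The theorems are proved in the Appendix.

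{\bf Notation.} We write $\mathbb{N}=\{0,1,2,\hdots\}$ and $\mathcal{N}=\{1,\hdots,N\}$. The real symmetric $n$-by-$n$ matrices form the set $\mathbb{S}^n$, and the positive-definite ones form $\mathbb{S}^n_{\succ 0}$. The relations $M\succ W$ and $M\succcurlyeq W$ state that $M-W$ is positive definite and positive semi-definite, respectively. Both the Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $\|x\|_M^2=x^\top Mx$ for $M\succ 0$. The $i$-th unit vector of $\mathbb{R}^N$ is $\bm{e}_i$, the Moore--Penrose inverse of $B$ is $B^\dagger$, and $x\leftarrow y$ indicates that $y$ is substituted for $x$.

\section{Model class and preliminaries}\label{sec:prelim}
We adopt the setting of~\cite{Meijer2023a}. The system is
\begin{equation}
    x_{k+1}=A(p_k)x_k+Bu_k,\qquad y_k=Cx_k,
    \label{eq:system}
\end{equation}
with state $x_k\in\mathbb{R}^{n_x}$, input $u_k\in\mathbb{R}^{n_u}$ and output $y_k\in\mathbb{R}^{n_y}$. The parameter $p_k$ moves freely in a compact set $\mathbb{P}\subset\mathbb{R}^{n_p}$, and $\mathcal{P}$ denotes the set of all sequences $\bm{p}=\{p_k\}_{k\in\mathbb{N}}$ in $\mathbb{P}$.
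\begin{definition}\label{dfn:polytopic}
    We call~\eqref{eq:system} polytopic, if
    \begin{equation}
        A(\pi)=\sum_{i\in\mathcal{N}}\xi_i(\pi)A_i,\quad \pi\in\mathbb{P},
        \label{eq:poly-A}
    \end{equation}
    with constant matrices $A_i$ and continuous weights $\xi_i\colon\mathbb{P}\rightarrow[0,1]$ that sum to one. We call it strictly polytopic, if $\xi\coloneqq(\xi_1,\hdots,\xi_N)$ also attains every value $\bm{e}_i$, $i\in\mathcal{N}$.
\end{definition}
\noindent The representation~\eqref{eq:poly-A} is regarded as part of the data. Its weights also define the Lyapunov function candidates
\begin{equation}
    V(\pi,x)=x^\top P(\pi)x,\quad P(\pi)=\sum_{i\in\mathcal{N}}\xi_i(\pi)\bar{P}_i,
    \label{eq:poly-lyap}
\end{equation}
where $\bar{P}_i\in\mathbb{S}^{n_x}$. Since the gains below may depend on $k$ and $\bm{p}$, we spell out the stability notion for such dynamics.
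\begin{definition}\label{dfn:polyQS}
    A system $x_{k+1}=F(k,\bm{p})x_k$ is poly-quadratically stable (poly-QS), with poly-QLF~\eqref{eq:poly-lyap}, if there are constants $a_1,a_2,a_3>0$ such that
    \begin{gather}
        a_1\|x\|^2\leqslant V(p_k,x)\leqslant a_2\|x\|^2,\label{eq:bounds}\\
        V(p_{k+1},F(k,\bm{p})x)\leqslant V(p_k,x)-a_3\|x\|^2,\label{eq:decrease}
    \end{gather}
    for all $k\in\mathbb{N}$, $\bm{p}\in\mathcal{P}$ and $x\in\mathbb{R}^{n_x}$.
\end{definition}

\section{Observer design and detectability}\label{sec:det}
For a gain $L\colon\mathbb{N}\times\mathcal{P}\rightarrow\mathbb{R}^{n_x\times n_y}$, the observer
\begin{equation*}
    \hat{x}_{k+1}=A(p_k)\hat{x}_k+Bu_k+L(k,\bm{p})(C\hat{x}_k-y_k)
\end{equation*}
has an estimation error $e_k=\hat{x}_k-x_k$ that obeys
\begin{equation}
    e_{k+1}=(A(p_k)+L(k,\bm{p})C)e_k.
    \label{eq:error}
\end{equation}
The gain is not required to be causal, continuous or bounded.
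\begin{definition}
    We call a polytopic system~\eqref{eq:system} poly-Q detectable, if~\eqref{eq:error} is poly-QS for some such $L$.
\end{definition}

\subsection{Poly-Q-detectability analysis}
The result that we reprove reads as follows.
\begin{theorem}[{\cite[Theorem 1]{Meijer2023a}}]\label{thm:det}
    Let~\eqref{eq:system} be polytopic. If there are $\bar{P}_i\in\mathbb{S}^{n_x}_{\succ 0}$, $i\in\mathcal{N}$, with
    \begin{equation}
        \bar{P}_i-A_i^\top\bar{P}_jA_i+C^\top C\succ 0,\text{ for all }i,j\in\mathcal{N},
        \label{eq:det-test}
    \end{equation}
    then~\eqref{eq:system} is poly-Q detectable. Specifically, for the gain
    \begin{equation}
        L(k,\bm{p})=-\sum_{i\in\mathcal{N}}\xi_i(p_k)A_i(\bar{P}_i+C^\top C)^{-1}C^\top,
        \label{eq:det-gain}
    \end{equation}
    the function~\eqref{eq:poly-lyap} is a poly-QLF for~\eqref{eq:error}. Conversely, if~\eqref{eq:system} is strictly polytopic and poly-Q detectable, then~\eqref{eq:det-test} has a solution $\bar{P}_i\in\mathbb{S}^{n_x}_{\succ 0}$, $i\in\mathcal{N}$.
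\end{theorem}
\noindent The idea is to read~\eqref{eq:det-test} as saying that $A_i$ is a strict contraction from the norm $\|\cdot\|_{\bar{P}_i+C^\top C}$ to the norm $\|\cdot\|_{\bar{P}_j}$. At vertex $i$, the observer with gain~\eqref{eq:det-gain} first replaces the error $e$ by the minimizer $z_i$ of $\|z-e\|_{\bar{P}_i}^2+\|Cz\|^2$ and then applies $A_i$. The first step is nonexpansive from $\|\cdot\|_{\bar{P}_i}$ to $\|\cdot\|_{\bar{P}_i+C^\top C}$, so the two steps together contract, and averaging over $i$ and $j$ preserves this. In the other direction, an arbitrary gain can help to decrease $V$ only through a cross term of order $\|e\|\|Ce\|$. Once $V$ is scaled down, $C^\top C$ and the margin in~\eqref{eq:decrease} absorb this term.

\begin{remark}
    The proof of necessity uses only $N^2$ values of $L$. This is why no uniformity question arises for gains that depend on the whole sequence $\bm{p}$. Neither direction uses compactness of $\mathbb{P}$ or continuity of $\xi$; that continuity can be avoided is also stated in~\cite[footnote 1]{Meijer2023a}.
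\end{remark}

\section{Controller design and stabilizability}\label{sec:stab}
For a gain $K\colon\mathbb{N}\times\mathcal{P}\rightarrow\mathbb{R}^{n_u\times n_x}$, the feedback $u_k=K(k,\bm{p})x_k$ turns~\eqref{eq:system} into
\begin{equation}
    x_{k+1}=(A(p_k)+BK(k,\bm{p}))x_k.
    \label{eq:closed-loop}
\end{equation}
\begin{definition}
    We call a polytopic system~\eqref{eq:system} poly-Q stabilizable, if~\eqref{eq:closed-loop} is poly-QS for some such $K$.
\end{definition}

\subsection{Poly-Q-stabilizability analysis}
Applying the same two computations to the transpose of the matrix in~\eqref{eq:closed-loop} gives the companion test.
\begin{theorem}[{cf.~\cite[Theorem 2]{Meijer2023a}}]\label{thm:stab}
    A polytopic system~\eqref{eq:system} is poly-Q stabilizable, if and only if there are $\bar{P}_i\in\mathbb{S}^{n_x}$, $i\in\mathcal{N}$, such that $P$ in~\eqref{eq:poly-lyap} is positive definite on $\mathbb{P}$ and $S(\pi)\coloneqq P^{-1}(\pi)$ satisfies
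    \begin{equation}
        S(\pi_+)-A(\pi)S(\pi)A^\top(\pi)+BB^\top\succ 0,
        \label{eq:stab-test}
    \end{equation}
    for all $\pi_+,\pi\in\mathbb{P}$. For any such matrices and the gain
    \begin{equation}
        K(k,\bm{p})=-B^\top(S(p_{k+1})+BB^\top)^{-1}A(p_k),
        \label{eq:stab-gain}
    \end{equation}
    the function~\eqref{eq:poly-lyap} is a poly-QLF for~\eqref{eq:closed-loop}.
\end{theorem}

\begin{remark}\label{rem:correction}
    In~\cite[Theorem 2]{Meijer2023a}, each $\bar{P}_i$ is required to be positive definite. This implies that $P$ is positive definite on $\mathbb{P}$, and the two requirements coincide for strictly polytopic systems. For other polytopic systems, the stronger requirement can make necessity fail, see Section~\ref{sec:example-stab}. Alternatively, one may add $\bar{P}_i\succ 0$ to Definition~\ref{dfn:polyQS}. Our proof then gives the statement of~\cite{Meijer2023a} for all polytopic systems, because its necessity part only multiplies the matrices $\bar{P}_i$ by a positive number.
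\end{remark}

\section{Examples}\label{sec:examples}
Both systems below have $B=0$ and $C=0$. They are polytopic, but not strictly polytopic, with $\mathbb{P}=[0,1]$ and
\begin{equation}
    \xi_1(\pi)=(3-\pi)/5,\qquad \xi_2(\pi)=(2+\pi)/5.
    \label{eq:weights}
\end{equation}

\subsection{Strict polytopicity in Theorem~\ref{thm:det}}
Let $n_x=1$, $A_1=1$ and $A_2=0$. Since $|A(\pi)|\leqslant 3/5$, the system is poly-Q detectable with $V(\pi,x)=x^2$. However, the left-hand side of~\eqref{eq:det-test} vanishes for $i=j=1$. Hence, the test is in general not necessary without strict polytopicity.

\subsection{Indefinite vertex matrices in Theorem~\ref{thm:stab}}\label{sec:example-stab}
We use a scaled version of the matrix pair of Ando and Shih~\cite{Ando1998},
\begin{equation*}
    G_1=\frac{\sqrt{3}}{2}\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad
    G_2=\frac{\sqrt{3}}{2}\begin{bmatrix}0&1\\0&-1\end{bmatrix}.
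\end{equation*}
Let $A_1=3G_1-2G_2$ and $A_2=3G_2-2G_1$, so that~\eqref{eq:weights} gives $A(\pi)=(1-\pi)G_1+\pi G_2$. Similarly, the indefinite matrices $\bar{P}_1=\operatorname{diag}\{10,-5\}$ and $\bar{P}_2=\operatorname{diag}\{-5,10\}$ give $P(\pi)=(1-\pi)Q_1+\pi Q_2$ with $Q_1=\operatorname{diag}\{4,1\}$ and $Q_2=\operatorname{diag}\{1,4\}$. For $i,j\in\{1,2\}$, we have
\begin{equation*}
    G_i^\top Q_jG_i=\tfrac{15}{4}\bm{e}_i\bm{e}_i^\top\prec Q_i.
\end{equation*}
Theorem~\ref{thm:det}, applied to $G_i$ and $Q_i$ with the weights $(1-\pi,\pi)$, shows that $V(\pi,x)=x^\top P(\pi)x$ satisfies~\eqref{eq:bounds} and~\eqref{eq:decrease} with $F(k,\bm{p})=A(p_k)$. Thus, the system with the weights~\eqref{eq:weights} is poly-Q stabilizable.

Suppose now that~\eqref{eq:stab-test} held for some other choice $\bar{P}_1,\bar{P}_2\succ 0$, and put $M=\bar{P}_1+\bar{P}_2$. Since $B=0$, Theorem~\ref{thm:stab} gives $A^\top(\pi)P(\pi)A(\pi)\prec P(\pi)$, while~\eqref{eq:weights} gives $\frac{2}{5}M\preccurlyeq P(\pi)\preccurlyeq\frac{3}{5}M$. Taking $\pi=0$ and $\pi=1$, we find $2G_i^\top MG_i\prec 3M$ for $i\in\{1,2\}$. The $(i,i)$ entries of these inequalities are
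\begin{align*}
    \tfrac{3}{2}(M_{11}+2M_{12}+M_{22})&<3M_{11},\\
    \tfrac{3}{2}(M_{11}-2M_{12}+M_{22})&<3M_{22}.
\end{align*}
Their sum is the contradiction $3\operatorname{tr}M<3\operatorname{tr}M$.

\section{Conclusions}\label{sec:conclusions}
We gave a direct proof that the LMIs of~\cite{Meijer2023a} are sufficient for poly-Q detectability of polytopic systems and necessary for strictly polytopic ones. Sufficiency comes down to the fact that a least-squares measurement update is nonexpansive, and necessity to absorbing a single cross term. The same two facts account for the parameter-dependent stabilizability test for polytopic systems, provided that positive definiteness is imposed on $P(\pi)$, $\pi\in\mathbb{P}$, instead of on the vertex matrices.

\section*{Appendix}
\subsection{Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:det}]
    {\bf Sufficiency:} The inequalities~\eqref{eq:det-test} are strict and finite in number, so there is a $\rho\in(0,1)$ with
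    \begin{equation}
        A_i^\top\bar{P}_jA_i\preccurlyeq\rho(\bar{P}_i+C^\top C),\text{ for all }i,j\in\mathcal{N}.
        \label{eq:rho}
    \end{equation}
    Fix $k$, $\bm{p}$ and $e_k=e$, and let $z_i\coloneqq e-(\bar{P}_i+C^\top C)^{-1}C^\top Ce$. With the gain~\eqref{eq:det-gain}, we have $e_{k+1}=\sum_{i\in\mathcal{N}}\xi_i(p_k)A_iz_i$. The definition of $z_i$ gives $\bar{P}_i(e-z_i)=C^\top Cz_i$, so expanding the square of $e=z_i+(e-z_i)$ yields
    \begin{equation}
        \|e\|_{\bar{P}_i}^2=\|z_i\|_{\bar{P}_i}^2+2\|Cz_i\|^2+\|e-z_i\|_{\bar{P}_i}^2.
        \label{eq:expand}
    \end{equation}
    By~\eqref{eq:rho} and~\eqref{eq:expand}, $\|A_iz_i\|_{\bar{P}_j}^2\leqslant\rho\|e\|_{\bar{P}_i}^2$. Since each $\|\cdot\|_{\bar{P}_j}^2$ is convex,
    \begin{align*}
        V(p_{k+1},e_{k+1})&\leqslant\sum_{i,j\in\mathcal{N}}\xi_i(p_k)\xi_j(p_{k+1})\|A_iz_i\|_{\bar{P}_j}^2\\
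        &\leqslant\rho V(p_k,e).
    \end{align*}
    Hence,~\eqref{eq:bounds} and~\eqref{eq:decrease} hold with $a_1$ and $a_2$ the smallest and largest among the eigenvalues of the $\bar{P}_i$, and $a_3=(1-\rho)a_1$.

    {\bf Necessity for strictly polytopic systems:} Let~\eqref{eq:poly-lyap} be a poly-QLF for~\eqref{eq:error} with some gain $L$. For each $i,j\in\mathcal{N}$, pick one $\bm{p}\in\mathcal{P}$ with $\xi(p_0)=\bm{e}_i$ and $\xi(p_1)=\bm{e}_j$, and put $L_{ij}\coloneqq L(0,\bm{p})$. At $k=0$,~\eqref{eq:bounds} gives $\bar{P}_i\succ 0$ and~\eqref{eq:decrease} reads
    \begin{equation}
        \|A_ix+L_{ij}Cx\|_{\bar{P}_j}^2\leqslant\|x\|_{\bar{P}_i}^2-a_3\|x\|^2.
        \label{eq:vertex}
    \end{equation}
    Expand the left-hand side and discard $\|L_{ij}Cx\|_{\bar{P}_j}^2\geqslant 0$. With $c\coloneqq\max_{i,j}\|A_i^\top\bar{P}_jL_{ij}\|$, this leaves
    \begin{equation*}
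        \|x\|_{\bar{P}_i}^2-\|A_ix\|_{\bar{P}_j}^2\geqslant a_3\|x\|^2-2c\|x\|\|Cx\|.
    \end{equation*}
    Multiply by $\epsilon>0$, add $\|Cx\|^2$ and complete the square:
    \begin{multline}
        x^\top(\epsilon\bar{P}_i-\epsilon A_i^\top\bar{P}_jA_i+C^\top C)x\\
        \geqslant\epsilon(a_3-\epsilon c^2)\|x\|^2+(\|Cx\|-\epsilon c\|x\|)^2.
        \label{eq:complete}
    \end{multline}
    Thus, the matrices $\epsilon\bar{P}_i$ solve~\eqref{eq:det-test} whenever $\epsilon c^2<a_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
    For given $k$ and $\bm{p}$, we write $A$, $P$, $S$ for the values at $p_k$ and $P_+$, $S_+$ for those at $p_{k+1}$. We also write $K=K(k,\bm{p})$ and $F=A+BK$. If $P,P_+\succ 0$, then
    \begin{equation}
        F^\top P_+F\preccurlyeq\rho P\iff FSF^\top\preccurlyeq\rho S_+,
        \label{eq:transpose}
    \end{equation}
    because both sides state that $\|P_+^{1/2}FS^{1/2}\|^2\leqslant\rho$.

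    {\bf Sufficiency:} By continuity and compactness,~\eqref{eq:bounds} holds for some $a_1,a_2>0$, and~\eqref{eq:stab-test} provides a single $\rho\in(0,1)$ with $ASA^\top\preccurlyeq\rho(S_++BB^\top)$ for all $k$ and $\bm{p}$. For the gain~\eqref{eq:stab-gain} and any $e\in\mathbb{R}^{n_x}$, we have $F^\top e=A^\top z$, where $z=e-(S_++BB^\top)^{-1}BB^\top e$. Identity~\eqref{eq:expand}, with $\bar{P}_i\leftarrow S_+$ and $C\leftarrow B^\top$, gives
    \begin{equation*}
        \|F^\top e\|_S^2\leqslant\rho(\|z\|_{S_+}^2+\|B^\top z\|^2)\leqslant\rho\|e\|_{S_+}^2.
    \end{equation*}
    By~\eqref{eq:transpose}, we obtain~\eqref{eq:decrease} with $a_3=(1-\rho)a_1$.

    {\bf Necessity:} Let~\eqref{eq:poly-lyap} be a poly-QLF for~\eqref{eq:closed-loop} with some gain $K$. By~\eqref{eq:bounds} and~\eqref{eq:decrease}, we have $a_1I\preccurlyeq P(\pi)\preccurlyeq a_2I$ on $\mathbb{P}$, $\|F\|^2\leqslant a_2/a_1$, and $F^\top P_+F\preccurlyeq\rho P$ with $\rho=1-a_3/a_2$. Replacing $K$ by $B^\dagger BK=B^\dagger(F-A)$ does not change $F$ and makes $K$ bounded, so we may assume that $c\coloneqq\sup_{k,\bm{p}}\|ASK^\top\|$ is finite. From~\eqref{eq:transpose} and $S_+\succcurlyeq I/a_2$,
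    \begin{equation*}
        \|A^\top x+K^\top B^\top x\|_S^2\leqslant\|x\|_{S_+}^2-(a_3/a_2^2)\|x\|^2.
    \end{equation*}
    This is~\eqref{eq:vertex} with $A_i\leftarrow A^\top$, $L_{ij}\leftarrow K^\top$, $C\leftarrow B^\top$, $\bar{P}_i\leftarrow S_+$, $\bar{P}_j\leftarrow S$ and $a_3\leftarrow a_3/a_2^2$. The computation leading to~\eqref{eq:complete} therefore gives $\epsilon S_+-\epsilon ASA^\top+BB^\top\succ 0$ for all $k$ and $\bm{p}$, provided that $\epsilon>0$ and $\epsilon c^2<a_3/a_2^2$. Every pair $(\pi,\pi_+)\in\mathbb{P}\times\mathbb{P}$ occurs as $(p_0,p_1)$, so the matrices $\bar{P}_i/\epsilon$ satisfy the conditions of the theorem.
\end{proof}

\end{document}
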